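\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Qh}{\widehat{\mathbf{Q}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
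\newcommand{\wb}{\mathbf{w}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\tr}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Direct Factorization\\ of the AR(1) Karhunen--Lo\`eve Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reznik recently showed that the Karhunen--Lo\`eve transform (KLT) of a stationary AR(1) source, at every order $N\ge2$ and every correlation $\rho\in(0,1)$, factors into a butterfly, two half-order KLTs, orthogonal Cauchy-structured corrections, and an interleaving permutation. His proof draws on the sinusoidal solution of the eigenproblem, the theory of centrosymmetric matrices, and the secular theory of rank-one and arrowhead updates. We prove the same even- and odd-order factorizations, with the same explicit factors, from the spectral theorem alone. The argument takes the full-size eigenvectors and cuts them in half. One corner entry of a matrix product shows that they alternate in parity, and one division shows that each half is a scaled row of a Cauchy matrix in the half-order basis. The corrections are then orthogonal automatically, and their secular roots never have to be located. The $O(N\log N)$ operation count follows as before, when the constants are precomputed and each correction is applied by the fast multipole method at fixed accuracy.
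\end{abstract}

\section{Introduction}

\subsection{The factorization and its earlier proofs}

The KLT of the first-order autoregressive (AR(1)) source is the transform that the discrete cosine transform (DCT) was designed to approximate~\cite{ANR}. Its basis vectors have long been known to be sinusoids, with frequencies given by a transcendental equation~\cite{KMS,RayDriver}. In 2026 Reznik~\cite{Reznik} showed that the exact transform can be computed recursively. The KLT of order $N$ reduces to two KLTs of order $\lfloor N/2\rfloor$, and the only dense factors in the reduction are scaled Cauchy matrices, which admit fast multiplication.

The proof in~\cite{Reznik} works upward from the half-order problem. It folds the covariance about its center and inverts the resulting blocks by the Sherman--Morrison formula. It then diagonalizes them by the eigenvalue theorems for rank-one updates~\cite{Golub,BNS} and arrowhead matrices~\cite{OLearyStewart}, as in the divide-and-conquer eigensolvers~\cite{Cuppen,GuEisenstat}. Finally it determines the order of the outputs, using the parity theorem of Cantoni and Butler~\cite{CantoniButler}, a trigonometric phase equation, and, at odd orders, arrowhead interlacing.

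Related papers have since shortened the first step. Reznik's DCT-based factorization~\cite{ReznikDCT} folds the tridiagonal inverse covariance directly, but keeps the phase equation and the rank-one theorem. His extension to AR($p$) sources~\cite{ReznikARp} also folds the inverse. It treats even lengths, assumes a simple spectrum, does not identify the merging permutation as an interleaving, and derives the Cauchy form on the assumption that no root meets a pole. Thornton~\cite{Thornton} treats AR($p$) windows by cascades of Cauchy stages, each supplied by the rank-one theorem. Cauchy corrections of the DCT appeared earlier in the work of Fern\'andez-Mendui\~na, Pavez, and Ortega~\cite{DCTplus}.

\subsection{Contribution}

We give a self-contained proof of both factorization theorems of~\cite{Reznik}. Let $\rho\in(0,1)$, $N\ge2$, and $M=\lfloor N/2\rfloor$. Up to row signs, the KLT $\W_N$ is, for even $N$ (Theorem~\ref{thm:even}),
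\begin{equation}
\W_N=\PP_N\bigl[(\Qh^{(s)}_M\W_M)\oplus(\Qh^{(a)}_M\W_M)\bigr]\B_N,
\label{eq:even}
\end{equation}
and for odd $N$ (Theorem~\ref{thm:odd}),
\begin{equation}
\W_N=\PP_N\bigl[\A_{M+1}(\V_M\oplus1)\oplus\V_M\bigr]\B_N,
\qquad \V_M=\Qh^{(\delta)}_M\W_M .
\label{eq:odd}
\end{equation}
Here $\B_N$ is a butterfly, $\PP_N$ interleaves the two branches, and $\V_M$ is the KLT of a prediction residual. The matrices $\Qh$ and $\A_{M+1}$ are orthogonal, with explicit entries of Cauchy form.

Our proof works downward. The matrix $\W_N$ already exists, is orthogonal, and has its rows in the right order, so it is enough to compute what those rows look like in the half-order basis. Two short calculations do this. The \emph{corner identity} (Lemma~\ref{lem:corner}) gives the simplicity of the spectra, the nonvanishing of the boundary entries, and the alternation of parity, all at once. A \emph{division} (Lemma~\ref{lem:division}) gives the entries of all four corrections and their secular equations.

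Neither calculation is new. The corner identity is a standard formula for Jacobi matrices~\cite[Ch.~7]{Parlett}, familiar in the study of persymmetric ones~\cite{deBoorGolub,GTVZ}. The division is the usual first step toward a secular equation~\cite{Golub,BNS,ReznikARp}. Both are proved below. What this paper adds is the observation that, applied to the full-size eigenvectors, they make up the entire proof.

Section~\ref{sec:prelim} proves these lemmas. Sections~\ref{sec:even} and~\ref{sec:odd} deduce the two theorems, Section~\ref{sec:complexity} recovers the operation counts, and Section~\ref{sec:conclusions} compares the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Throughout, $\rho\in(0,1)$, $N\ge2$, and $M=\lfloor N/2\rfloor$. Sample positions are numbered from $0$, and quantities indexed by eigenvalues from $1$. We write $\I$ for the identity, $\J$ for the reversal matrix, $\oplus$ for the block-diagonal sum, and $\e=(0,\dots,0,1)^\tr\in\mathbb R^M$. A \emph{diagonalizer} of a real symmetric matrix is an orthogonal matrix whose rows are its eigenvectors, listed by increasing eigenvalue.

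The butterfly is the orthogonal matrix
\[
\B_{2M}=\frac1{\sqrt2}\begin{pmatrix}\I_M&\J_M\\ \I_M&-\J_M\end{pmatrix},
\qquad
\B_{2M+1}=\frac1{\sqrt2}\begin{pmatrix}\I_M&0&\J_M\\ 0&\sqrt2&0\\ \I_M&0&-\J_M\end{pmatrix}.
\]
The permutation $\PP_N$ sends its first $N-M$ inputs to positions $0,2,4,\dots$ and its last $M$ inputs to positions $1,3,5,\dots$, keeping each group in order.

\subsection{The source, the KLT, and the generator}

A block $x_0,\dots,x_{n-1}$ of the unit-variance AR(1) source has the positive definite covariance $\R_n=[\rho^{|j-k|}]$. Its KLT $\W_n$ is the orthogonal matrix whose rows are the eigenvectors of $\R_n$, listed by decreasing eigenvalue. Equivalently, $\W_n$ is a diagonalizer of the \emph{generator} $\T_n=(1-\rho^2)\R_n^{-1}$. Multiplication by $\R_n$ confirms the classical formulas~\cite{KMS}
\begin{equation}
\T_1=(1-\rho^2),\qquad
\T_n=\begin{pmatrix}
1&-\rho&&&\\
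-\rho&1+\rho^2&\ddots&&\\
&\ddots&\ddots&\ddots&\\
&&\ddots&1+\rho^2&-\rho\\
&&&-\rho&1
\end{pmatrix}\quad(n\ge2).
\label{eq:T}
\end{equation}
In particular, the leading $M\times M$ block of $\T_N$ is $\T_M+\rho^2\e\e^\tr$, also when $M=1$.

We call the rows of $\W_N$, written as column vectors, the \emph{modes}. For a mode $\wb$ we denote its $\T_N$-eigenvalue by $\nu$, and we name its left half and the two entries on either side of the cut:
\[
\ub=(w_0,\dots,w_{M-1})^\tr,\qquad a=w_{M-1}=\e^\tr\ub,\qquad b=w_M .
\]

\subsection{The corner identity and parity}

\begin{lemma}[Corner identity]
\label{lem:corner}
Let $\K$ be a real symmetric tridiagonal matrix of order $n$ with all entries next to the diagonal equal to $-\rho$. Let $d_1\le\dots\le d_n$ be its eigenvalues and $\yb^{(1)},\dots,\yb^{(n)}$ corresponding orthonormal eigenvectors. Then
\begin{equation}
y^{(i)}_0\,y^{(i)}_{n-1}\prod_{j\ne i}(d_j-d_i)=\rho^{\,n-1}.
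\label{eq:corner}
\end{equation}
Hence the eigenvalues are distinct, and $y^{(i)}_0y^{(i)}_{n-1}$ is nonzero with sign $(-1)^{i-1}$.
\end{lemma}

\begin{proof}
We have
\[
\prod_{j\ne i}(d_j\I-\K)=\Bigl(\prod_{j\ne i}(d_j-d_i)\Bigr)\,\yb^{(i)}\yb^{(i)\tr},
\]
because the two sides agree on every $\yb^{(k)}$. Compare the $(0,n-1)$ entries. The left side is a product of $n-1$ tridiagonal matrices, so the only term in that entry takes a superdiagonal element $\rho$ from each factor. This is~\eqref{eq:corner}. No factor in~\eqref{eq:corner} can vanish, and exactly $i-1$ of the differences are negative.
\end{proof}

Thus $\W_n$ is unique up to the signs of its rows. We fix any choice of signs in $\W_M$.

\begin{corollary}[Parity]
\label{cor:parity}
The $i$-th mode satisfies $\J\wb=(-1)^{i-1}\wb$. Consequently
\begin{equation}
\W_N=\PP_N\bigl(\U^{(s)}\oplus\U^{(a)}\bigr)\B_N
\label{eq:split}
\end{equation}
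with orthogonal \emph{branches} $\U^{(s)}$ and $\U^{(a)}$, of orders $N-M$ and $M$. Their rows come from the symmetric and the antisymmetric modes respectively, by increasing $\nu$. The row of a mode is $\sqrt2\,\ub^\tr$, except that it is $(\sqrt2\,\ub^\tr,b)$ for a symmetric mode when $N$ is odd.
\end{corollary}

\begin{proof}
Since $\J$ commutes with $\T_N$ and the spectrum is simple, $\J\wb=\pm\wb$. The sign is that of $w_0w_{N-1}$, namely $(-1)^{i-1}$. So $\PP_N^\tr\W_N$ lists the symmetric modes first. The vector $\B_N\wb$ consists of the stated row, with zeros in the other branch. Hence the orthogonal matrix $\PP_N^\tr\W_N\B_N^\tr$ is block diagonal, with the stated blocks.
\end{proof}

\subsection{Cutting a mode in half}

The first $M$ rows of $\T_N\wb=\nu\wb$ read
\begin{equation}
(\T_M+\rho^2\e\e^\tr-\nu\I)\,\ub=\rho b\,\e,
\qquad\text{that is,}\qquad
(\T_M-\nu\I)\,\ub=\rho(b-\rho a)\,\e .
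\label{eq:cut}
\end{equation}
Moreover,
\begin{equation}
(a,b)\ne(0,0).
\label{eq:nonzero}
\end{equation}
Otherwise rows $M-1,\dots,1$ would give $w_{M-2}=\dots=w_0=0$ in turn, whereas $w_0\ne0$ by Lemma~\ref{lem:corner}. Equations of the form~\eqref{eq:cut} are solved by a division.

\begin{lemma}[Division]
\label{lem:division}
Let $\K$ be as in Lemma~\ref{lem:corner}, of order $M$, with diagonalizer $\Y$, and put $\zb=\Y\e$. If $(\K-\nu\I)\ub=t\,\e$ with $t\ne0$, then $\nu$ differs from every $d_m$, and
\[
[\Y\ub]_m=t\,\frac{z_m}{d_m-\nu},
\qquad
\e^\tr\ub=t\sum_{m=1}^M\frac{z_m^2}{d_m-\nu}.
\]
\end{lemma}

\begin{proof}
Multiplying by $\Y$ gives $(d_m-\nu)[\Y\ub]_m=tz_m$. The right side is nonzero, since $z_m$ is the last entry of an eigenvector (Lemma~\ref{lem:corner}). Divide by $d_m-\nu$, and use $\e^\tr\ub=\zb^\tr\Y\ub$.
\end{proof}

\section{The even-order factorization}
\label{sec:even}

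Let $\mu_1<\dots<\mu_M$ be the eigenvalues of $\T_M$, and put $\Db_M=\diag(\mu_m)$ and $\pb=\W_M\e$. For $\sigma\ne0$ define the secular function
\[
f_\sigma(\nu)=1+\sigma\sum_{m=1}^M\frac{p_m^2}{\mu_m-\nu}.
\]
Clearing denominators gives a polynomial of degree $M$, so $f_\sigma$ has at most $M$ roots. When it has $M$ real roots $\nu_1<\dots<\nu_M$, we set
\begin{equation}
\bigl[\Qh_M(\sigma)\bigr]_{i,m}=c_i\,\frac{p_m}{\mu_m-\nu_i},\qquad i,m=1,\dots,M,
\label{eq:Q}
\end{equation}
with $c_i>0$ chosen to give each row unit length. The next lemma applies to $N$ of either parity.

\begin{lemma}[One branch]
\label{lem:branch}
Let $\U$ be a branch of order $M$ whose modes all satisfy $b=\tau a$, with a fixed $\tau\ne\rho$. Put $\sigma=\rho(\rho-\tau)$. Then the roots of $f_\sigma$ are the $M$ eigenvalues of these modes, and $\U=\Qh_M(\sigma)\W_M$ up to row signs. Moreover, $\U$ is a diagonalizer of $\T_M+\sigma\e\e^\tr$, and $\Qh_M(\sigma)$ is a diagonalizer of $\Db_M+\sigma\pb\pb^\tr$.
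\end{lemma}

\begin{proof}
For a mode of the branch, $a\ne0$ by~\eqref{eq:nonzero}, and~\eqref{eq:cut} becomes $(\T_M-\nu\I)\ub=-\sigma a\,\e$. Lemma~\ref{lem:division}, with $\Y=\W_M$ and $t=-\sigma a$, gives
\[
[\W_M\ub]_m=-\sigma a\,\frac{p_m}{\mu_m-\nu},
\qquad
a=-\sigma a\sum_{m}\frac{p_m^2}{\mu_m-\nu}.
\]
The second equation says that $f_\sigma(\nu)=0$, so the $M$ distinct eigenvalues of the branch are all the roots. The first says that the rows $\sqrt2\,(\W_M\ub)^\tr$ of the orthogonal matrix $\U\W_M^\tr$ are proportional to those of $\Qh_M(\sigma)$. Both have unit length, so they agree up to sign.

The equation for $\ub$ can also be written $(\T_M+\sigma\e\e^\tr)\ub=\nu\ub$. This gives the last assertion, since $\W_M(\T_M+\sigma\e\e^\tr)\W_M^\tr=\Db_M+\sigma\pb\pb^\tr$.
\end{proof}

\begin{theorem}[Even order; Reznik~\cite{Reznik}]
\label{thm:even}
Let $N=2M\ge2$ and $\rho\in(0,1)$. For $\sigma=-\rho(1-\rho)$ and for $\sigma=\rho(1+\rho)$, the function $f_\sigma$ has exactly $M$ real roots, and $\Qh_M(\sigma)$ is an orthogonal diagonalizer of $\Db_M+\sigma\pb\pb^\tr$. Call these two matrices $\Qh^{(s)}_M$ and $\Qh^{(a)}_M$, respectively. Then, up to row signs,
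\[
\W_N=\PP_N\bigl[(\Qh^{(s)}_M\W_M)\oplus(\Qh^{(a)}_M\W_M)\bigr]\B_N .
\]
\end{theorem}

\begin{proof}
Positions $M-1$ and $M$ are mirror images, so $b=a$ for symmetric modes and $b=-a$ for antisymmetric ones. Apply Lemma~\ref{lem:branch} with $\tau=1$ and $\tau=-1$, and substitute in~\eqref{eq:split}.
\end{proof}

\section{The odd-order factorization}
\label{sec:odd}

\subsection{The antisymmetric branch and the residual KLT}

Let $N=2M+1$, so that $b$ is the center entry of a mode. Put $r_k=\rho^{M-k}$ for $0\le k<M$. Predicting $x_0,\dots,x_{M-1}$ linearly from $x_M$ leaves the residuals $x_k-r_kx_M$, whose covariance is $\R_M-\rb\rb^\tr$.

\begin{lemma}[Residual KLT]
\label{lem:residual}
The function $f_{\rho^2}$ has exactly $M$ real roots $\delta_1<\dots<\delta_M$, and $\Qh^{(\delta)}_M=\Qh_M(\rho^2)$ is an orthogonal diagonalizer of $\Db_M+\rho^2\pb\pb^\tr$. The matrix $\V_M=\Qh^{(\delta)}_M\W_M$ equals $\U^{(a)}$ up to row signs. It is a diagonalizer of $\T_M+\rho^2\e\e^\tr$, with eigenvalues $\delta_m$, and it is the KLT of the covariance $\R_M-\rb\rb^\tr$.
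\end{lemma}

\begin{proof}
An antisymmetric mode has $b=0$, so Lemma~\ref{lem:branch} with $\tau=0$ gives everything but the last claim. For such a mode, the first $M$ rows of $\R_N\wb=\lambda\wb$ read $\sum_{k<M}(\rho^{|j-k|}-\rho^{2M-j-k})u_k=\lambda u_j$. That is, $(\R_M-\rb\rb^\tr)\ub=\lambda\ub$, and $\lambda=(1-\rho^2)/\delta_m$ decreases along the branch.
\end{proof}

\subsection{The symmetric branch and the factorization theorem}

Put $\qb=\V_M\e$, and define
\[
\Hb_{M+1}=\begin{pmatrix}\diag(\delta_m)&-\sqrt2\rho\,\qb\\ -\sqrt2\rho\,\qb^\tr&1+\rho^2\end{pmatrix},
\qquad
g(\nu)=1+\rho^2-\nu-2\rho^2\sum_{m=1}^M\frac{q_m^2}{\delta_m-\nu},
\]
\[
\hb(\nu)=\Bigl(\frac{\sqrt2\rho\,q_1}{\delta_1-\nu},\ \dots,\ \frac{\sqrt2\rho\,q_M}{\delta_M-\nu},\ 1\Bigr)^{\!\tr}.
\]
Clearing denominators shows that $g$ has at most $M+1$ roots.

\begin{theorem}[Odd order; Reznik~\cite{Reznik}]
\label{thm:odd}
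Let $N=2M+1\ge3$ and $\rho\in(0,1)$. The function $g$ has exactly $M+1$ real roots $\nu_1<\dots<\nu_{M+1}$. The matrix $\A_{M+1}$ with rows $\hb(\nu_i)^\tr/\|\hb(\nu_i)\|$ is an orthogonal diagonalizer of $\Hb_{M+1}$, and, up to row signs,
\[
\W_N=\PP_N\bigl[\A_{M+1}(\V_M\oplus1)\oplus\V_M\bigr]\B_N .
\]
\end{theorem}

\begin{proof}
For a symmetric mode, $w_{M+1}=a$, and the center row of $\T_N\wb=\nu\wb$ is
\begin{equation}
(1+\rho^2-\nu)\,b=2\rho a .
\label{eq:center}
\end{equation}
Hence $b\ne0$, by~\eqref{eq:nonzero}. Apply Lemma~\ref{lem:division} to the first form of~\eqref{eq:cut}, with $\Y=\V_M$ and $t=\rho b$:
\[
[\V_M\ub]_m=\rho b\,\frac{q_m}{\delta_m-\nu},
\qquad
a=\rho b\sum_m\frac{q_m^2}{\delta_m-\nu}.
\]
The second equation turns~\eqref{eq:center} into $g(\nu)=0$, so the $M+1$ distinct eigenvalues of the branch are all the roots of $g$. By the first, the rows of the orthogonal matrix $\U^{(s)}(\V_M\oplus1)^\tr$ are
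\[
\bigl(\sqrt2\,(\V_M\ub)^\tr,\ b\bigr)=b\,\hb(\nu)^\tr .
\]
That matrix therefore equals $\A_{M+1}$ up to row signs. Its rows are eigenvectors of $\Hb_{M+1}$, because $(\Hb_{M+1}-\nu\I)\hb(\nu)=(0,\dots,0,g(\nu))^\tr$. Now substitute $\U^{(s)}$ and $\U^{(a)}$ in~\eqref{eq:split}.
\end{proof}

This completes the proof of~\eqref{eq:even} and~\eqref{eq:odd}. The second form of~\eqref{eq:cut} gives a small addition.

\begin{remark}[One correction per branch]
The symmetric branch of~\eqref{eq:odd} applies two corrections after $\W_M$, but their product is itself a single scaled Cauchy matrix with one extra column. Indeed, \eqref{eq:center} gives $b-\rho a=\tfrac12(1-\rho^2+\nu)b$, which is nonzero since $\nu>0$. By Lemma~\ref{lem:division} with $\Y=\W_M$, row $i$ of $\A_{M+1}(\Qh^{(\delta)}_M\oplus1)$ is the unit vector proportional to
\[
\Bigl(\frac{\kappa_i\,p_1}{\mu_1-\nu_i},\ \dots,\ \frac{\kappa_i\,p_M}{\mu_M-\nu_i},\ 1\Bigr),
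\qquad
\kappa_i=\frac{\rho\,(1-\rho^2+\nu_i)}{\sqrt2}.
\]
\end{remark}

\section{Fast application and complexity}
\label{sec:complexity}

The operation counts follow as in~\cite{Reznik}, from the same two published algorithms. Consider multiplying a vector by a Cauchy matrix $[1/(s_j-t_i)]$ of order $n$, whose $2n$ real nodes are distinct and known in advance. This can be done exactly in $O(n\log^2n)$ arithmetic operations~\cite{Gerasoulis}. It can be done to any fixed accuracy in $O(n)$ operations by the fast multipole method~\cite{GreengardRokhlin,MartinssonRokhlin}.

\begin{corollary}[Operation counts]
Let $\rho\in(0,1)$ and $N\ge2$, and suppose that all constants are precomputed. Then $\W_N$ can be applied exactly in $O(N\log^3N)$ arithmetic operations. If each Cauchy product is instead evaluated by the fast multipole method at a fixed accuracy, the count is $O(N\log N)$.
\end{corollary}

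\begin{proof}
Each $\Qh$ is a Cauchy matrix of order $M$ between two diagonal matrices. So is $\A_{M+1}$, apart from its last row and column, which cost $O(M)$. Thus~\eqref{eq:even} and~\eqref{eq:odd} apply $\W_N$ using two applications of $\W_M$, at most three Cauchy products of order $M$, and $O(N)$ further operations. The recursion reaches $\W_1=(1)$ after $\lfloor\log_2N\rfloor$ levels, and the block lengths on each level sum to at most $N$. A level therefore costs $O(N\log^2N)$ in the first case and $O(N)$ in the second.
\end{proof}

As in~\cite{Reznik}, the fixed accuracy is that of each stage. Rounding errors are not analyzed here.

\section{Discussion and conclusions}
\label{sec:conclusions}

A proof that builds $\W_N$ from $\W_M$ must show that each secular equation has enough roots, that the resulting vectors form an orthonormal basis, and that the two lists of eigenvalues merge alternately. Starting from $\W_N$ removes the first two tasks. The roots are eigenvalues of $\T_N$, and each correction is a product of orthogonal matrices. The third task is settled by the sign in~\eqref{eq:corner}. The phase equation, the Cantoni--Butler theorem, the Sherman--Morrison formula, and the rank-one and arrowhead theorems are therefore not needed.

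The argument also gives the constants of the factorization a common origin. The three strengths $-\rho(1-\rho)$, $\rho(1+\rho)$, and $\rho^2$ are the values of $\rho(\rho-\tau)$ at $\tau=1,-1,0$, where $\tau$ is the ratio of the two entries beside the cut. In the remaining branch that ratio is governed by~\eqref{eq:center} and depends on the eigenvalue, which is why an arrowhead appears.

The limits as $\rho\to1$ and the short-length algorithms of~\cite{Reznik} are applications of the two theorems and are not revisited here. Our proof uses tridiagonality in an essential way, and it makes no claim about AR($p$) sources with $p\ge2$, for which see~\cite{ReznikARp,Thornton}.

\end{document}
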